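\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{xcolor,mdframed}
\usepackage[hypertexnames=false,colorlinks=true,linkcolor=black,citecolor=teal]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\varepsilon}

\title{Shattering at Random Thresholds:\\ A Short Proof of the Scale-Sensitive Fundamental Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
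Aiyer, Mansour, Moran, Shao, and Waknine (2026) showed that three properties of a bounded real-valued class coincide: agnostic learnability at scale $\gamma/2$, uniform convergence at scale $\gamma$, and finite fat-shattering dimension at all scales above $\gamma$. We give a short and self-contained proof of this theorem.

The new step is to average the ordinary Sauer--Shelah lemma over independent uniform thresholds. In a few lines, this bounds the Rademacher complexity of a $[-1,1]$-valued class by $\gamma/2+4\sqrt{d\log(en/d)/n}$, where $d$ bounds the $\gamma$-fat-shattering dimension. The proof uses no covers, packings, disambiguations, discretization, or chaining. It also yields sample complexity $O\big((d\log(1/\eps)+\log(1/\delta))/\eps^2\big)$ for both uniform convergence and learning, which saves a squared logarithm over the original bound.
\end{abstract}

\section{Introduction}

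For binary classification, the fundamental theorem of PAC learning says that a class is learnable exactly when it satisfies uniform convergence, and exactly when its VC dimension is finite. Its proof needs just one combinatorial fact, the Sauer--Shelah lemma~\cite{VC71,Sau72,She72}.

For real-valued classes the relevant parameter is the fat-shattering dimension of Kearns and Schapire~\cite{KS94}, and each of the three properties comes with a scale. Alon et al.~\cite{ABCH97} related the scales up to a constant factor, and Bartlett and Long~\cite{BL98} brought the factor down to $2$. Long~\cite{Lon01} then removed it for learnability, and Aiyer et al.~\cite{AMMSW26} removed it for uniform convergence. The latter proof builds covers recursively from a disambiguation theorem for partial concept classes. We show that the Sauer--Shelah lemma is enough here too.

We first fix the terminology. Let $\cF\subset[-R,R]^{\cX}$ be a nonempty class\footnote{As in~\cite{AMMSW26}, the usual measurability conditions are in force, so that suprema over $\cF$ are measurable functions of the sample. Logarithms are natural.} and let $\gamma>0$. Write $\E_q f$ for the mean of $f$ under a distribution $q$, and $\E_S f$ for its average on a sample $S$. The class satisfies \emph{$\gamma$-uniform convergence} if for all $\eps,\delta>0$ there is $m$ such that, for all $n\ge m$ and all distributions $q$ on $\cX$,
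\[
\Pr_{S\sim q^n}\Big[\sup_{f\in\cF}|\E_q f-\E_S f|\le\gamma+\eps\Big]\ge1-\delta .
\]
For a distribution $q$ on $\cX\times[-R,R]$, put $L_q(h)=\E_{(x,y)\sim q}|h(x)-y|$ and $L_q^\star=\inf_{f\in\cF}L_q(f)$. The class is \emph{$\gamma$-learnable} if some map $S\mapsto\cA_S$ from samples to real functions on $\cX$ has the following property: for all $\eps,\delta>0$ there is $m$ such that, for all $n\ge m$ and all such $q$,
\[
\Pr_{S\sim q^n}\big[L_q(\cA_S)\le L_q^\star+\gamma+\eps\big]\ge1-\delta .
\]
Points $x_1,\dots,x_N$ are \emph{$\gamma$-shattered} with thresholds $r_1,\dots,r_N\in\R$ if each $b\in\{\pm1\}^N$ has a witness $f_b\in\cF$ with
\[
b_i\big(f_b(x_i)-r_i\big)\ge\gamma/2\qquad\text{for all }i.
\]
Such points are automatically distinct, since $x_i=x_j$ with $i\neq j$ would force both $r_i<r_j$ and $r_j<r_i$. The \emph{fat-shattering dimension} $\fat_\gamma(\cF)$ is the supremum of the sizes of $\gamma$-shattered sets.

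\begin{mdframed}[backgroundcolor=black!5,linewidth=0pt]
\begin{restatable}[Aiyer et al.]{theorem}{mainthm}\label{thm:main}
For every $\cF\subset[-R,R]^{\cX}$ and every $\gamma>0$, these three conditions are equivalent:
\begin{enumerate}
\item $\cF$ is $\frac\gamma2$-learnable;
\item $\cF$ satisfies $\gamma$-uniform convergence;
\item $\fat_{\gamma'}(\cF)<\infty$ for all $\gamma'>\gamma$.
\end{enumerate}
\end{restatable}
\end{mdframed}

We prove all the implications in Section~\ref{sec:main}. The necessity of (3) is a standard no-free-lunch argument, and the difficulty lies in its sufficiency.

\paragraph{Rademacher Complexity.}
We derive both (1) and (2) from a bound on a single quantity. For $x\in\cX^n$ and uniformly random $\sigma\in\{\pm1\}^n$, let
\[
\Rad(x)=\E_\sigma\sup_{f\in\cF}\frac1n\sum_{i=1}^n\sigma_if(x_i),
\qquad
\Rad_n=\sup_{x\in\cX^n}\Rad(x).
\]
Short known arguments give uniform convergence with error about $2\Rad_n$ and learning with excess loss about $\Rad_n$. Our contribution is Lemma~\ref{lem:key}, a direct proof that $\Rad_n\le\gamma/2+o(1)$ whenever $\fat_\gamma(\cF)$ is finite.

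\paragraph{Sample Complexity.}
Aiyer et al.\ accompany Theorem~\ref{thm:main} with a sample bound of $\tilde O(d/\eps^2)$. Our lemma recovers this bound with fewer logarithmic factors.

\begin{mdframed}[backgroundcolor=black!5,linewidth=0pt]
\begin{restatable}{theorem}{ratethm}\label{thm:rate}
Let $\cF\subset[-R,R]^{\cX}$ and $\gamma>0$, and let $d\ge1$ be an integer with $\fat_\gamma(\cF)\le d$. For $\eps\in(0,R)$ and $\delta\in(0,1)$, both $\gamma$-uniform convergence and $\frac\gamma2$-learnability hold with
\[
m=O\left(\frac{R^2}{\eps^2}\Big(d\log\frac{2R}{\eps}+\log\frac1\delta\Big)\right).
\]
\end{restatable}
\end{mdframed}

See Section~\ref{sec:rate} for the proof. The bound has the same form as the one that the Sauer--Shelah lemma gives for binary classes.

\section{Related Work}

The closest work is~\cite{AMMSW26}. Building on~\cite{BL98,Lon01}, it thresholds $\cF$ into a partial concept class and applies the theorem of Alon, Hanneke, Holzman, and Moran~\cite{AHHM21} that such a class has a disambiguation of size $n^{O(d\log n)}$. This gives a coarse $\ell_\infty$ cover. Repeating the construction inside each ball for $O(\log(1/\eps))$ rounds reduces the radius to $\gamma/2+\eps$, and Massart's lemma then bounds the Rademacher complexity. Lemma~\ref{lem:key} replaces all of these steps, including the disambiguation theorem. The same paper has separate theorems on metric entropy and on evaluability, which we do not treat.

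Alon, Hanneke, Moran, and Waknine~\cite{AHMW26} gave a second proof of $(3)\Rightarrow(2)$, through approximate disambiguations, $\ell_2$ covers, and a refined form of chaining. Their longer argument attains the optimal uniform convergence rate $O((d+\log(1/\delta))/\eps^2)$, which Theorem~\ref{thm:rate} misses by a factor of $\log(1/\eps)$. Zou~\cite{Zou26} used their disambiguations to obtain the optimal agnostic rate for partial concept classes.

Random thresholds themselves are an old device. Pollard~\cite{Pol84} and Haussler~\cite{Hau92} use them to read an $L_1$ distance as a probability, and so to bound packing numbers by the Sauer--Shelah lemma. We use them to compute the probability that one function realizes an entire sign pattern with a margin. We are not aware of an earlier appearance of this argument.

The remaining ingredients are known, and we include their proofs to keep the paper self-contained. Lemma~\ref{lem:uc} is textbook symmetrization, and the necessity of (3) is due to~\cite{BL98}. The predictor in Lemma~\ref{lem:loo} is the minimax forecaster of~\cite{Chu94,CFHHSW97}, which was extended to real labels in~\cite{CS13,RSS12}. The passage from leave-one-out to high-probability bounds in Section~\ref{sec:rate} follows Aden-Ali et al.~\cite{ACSZ23} and its agnostic version by Dughmi et al.~\cite{DKY25}. Zou~\cite{Zou26} also goes from a Rademacher bound to a learner by combining such a forecaster with such a conversion, in the setting of binary labels.

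\section{Proof Overview}

Fix $n$ points and a threshold $r_i$ at each of them. A function $f$ gives the $i$-th point a sign if it clears $r_i$ by $\gamma/2$, and leaves it undefined otherwise. The undefined values are the reason that earlier proofs need disambiguation. We simply discard every function that has one. The surviving functions produce a set $A_r\subset\{\pm1\}^n$ of VC dimension at most $\fat_\gamma(\cF)$, so $A_r$ has polynomial size.

Now draw the thresholds independently and uniformly from a long interval $[-1/\lambda,1/\lambda]$. A given $f$ survives and produces a given pattern $\sigma$ with probability exactly
\[
2^{-n}\prod_{i=1}^n\Big(1+\lambda\big(\sigma_if(x_i)-\tfrac\gamma2\big)\Big).
\]
This is tiny, but the factor $2^{-n}$ is cancelled when we sum over the $2^n$ patterns. If a typical $\sigma$ had correlation at least $\gamma/2+\eps$ with some $f$, then for small $\lambda$ the product, and hence the expected size of $A_r$, would be exponential in $n$. So the Rademacher complexity is at most $\gamma/2+o(1)$.

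Uniform convergence follows by symmetrization. Learning needs its own argument, because empirical risk minimization can miss the scale $\gamma/2$. For example, if $\cF=[-\gamma/2,\gamma/2]^{\mathbb N}$ and every label is $\gamma/2$, it may predict $-\gamma/2$ on all unseen points. We use instead a predictor whose excess loss telescopes to at most the Rademacher complexity.

\section{Proofs of the Main Results}

After dividing the functions, the labels, $\gamma$, and $\eps$ by $R$, we may assume that $R=1$. The proof of Theorem~\ref{thm:main} relies on two classical facts.

\begin{itemize}
\item \emph{The Sauer--Shelah lemma}~\cite{Sau72,She72}. If $A\subset\{\pm1\}^n$ does not realize all sign patterns on any set of $d+1$ coordinates, then $|A|\le\Phi_d(n):=\sum_{j=0}^d\binom nj$. Moreover, $\Phi_d(n)\le(en/d)^d$ for $n\ge d\ge1$.
\item \emph{McDiarmid's inequality}~\cite{McD89}. If $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $2/n$, then $Z\le\E Z+\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$.
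\end{itemize}

\subsection{Rademacher Lemmas}

\begin{lemma}[Random Thresholds]\label{lem:key}
Let $\cF\subset[-1,1]^{\cX}$ and $\gamma>0$, and let $d\ge1$ be an integer with $\fat_\gamma(\cF)\le d$. Then for every $n\ge1$,
\[
\Rad_n\le\frac\gamma2+4\sqrt{\frac{\log\Phi_d(n)}{n}} .
\]
\end{lemma}

\begin{proof}
Define $\lambda>0$ by $\Phi_d(n)=e^{4\lambda^2n}$, and fix $x\in\cX^n$. We must show that $\Rad(x)\le\gamma/2+8\lambda$. Since $\Rad(x)\le1$, we may assume that $\gamma\le2$ and $\lambda\le1/4$. For $r\in\R^n$ let
\[
A_r=\Big\{\sigma\in\{\pm1\}^n:\ \text{some $f\in\cF$ has }\sigma_i\big(f(x_i)-r_i\big)\ge\tfrac\gamma2\text{ for all }i\Big\}.
\]
If $A_r$ realizes all sign patterns on a set $I$ of coordinates, then $(x_i)_{i\in I}$ is $\gamma$-shattered with thresholds $(r_i)_{i\in I}$. So the Sauer--Shelah lemma gives $|A_r|\le e^{4\lambda^2n}$ for every $r$.

Draw $r$ uniformly from $[-1/\lambda,1/\lambda]^n$.\footnote{Measurability in $r$ is not an issue. One may take $\cF$ finite here, since keeping one function for each $\sigma$ approximates $\Rad(x)$ arbitrarily well.} Fix $\sigma$ and $f$, and put $u_i=\sigma_if(x_i)-\gamma/2$, so that $|u_i|\le2$ and $|\lambda u_i|\le1/2$. If $\sigma_ir_i\le u_i$ for all $i$, then $f$ witnesses $\sigma\in A_r$. These $n$ events are independent, and $1+z\ge e^{z-z^2}$ for $|z|\le1/2$. Therefore
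\[
\Pr_r[\sigma\in A_r]\ \ge\ \prod_{i=1}^n\frac{1+\lambda u_i}{2}\ \ge\ 2^{-n}\exp\Big(\lambda\sum_{i=1}^nu_i-4\lambda^2n\Big).
\]
Take the supremum over $f$, sum over $\sigma$, and apply Jensen's inequality:
\begin{align*}
e^{4\lambda^2n}\ \ge\ \E_r|A_r|
&\ \ge\ \E_\sigma\exp\Big(\lambda\sup_{f\in\cF}\sum_{i=1}^n\big(\sigma_if(x_i)-\tfrac\gamma2\big)-4\lambda^2n\Big)\\
&\ \ge\ \exp\Big(\lambda n\big(\Rad(x)-\tfrac\gamma2\big)-4\lambda^2n\Big).
\end{align*}
Comparing exponents gives $\Rad(x)\le\gamma/2+8\lambda$.
\end{proof}

The next two lemmas hold for every nonempty $\cF\subset[-1,1]^{\cX}$ and do not involve shattering.

\begin{lemma}[Symmetrization]\label{lem:uc}
For every distribution $q$ on $\cX$, with probability at least $1-\delta$ over $S\sim q^n$,
\[
\sup_{f\in\cF}|\E_qf-\E_Sf|\le2\Rad_n+\sqrt{2\log(2/\delta)/n}.
\]
\end{lemma}

\begin{proof}
Let $Z=\sup_f(\E_qf-\E_Sf)$, and let $(x_i')$ be an independent copy of $S=(x_i)$. Swapping $x_i$ with $x_i'$ preserves the joint law, so
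\[
\E Z\le\E\sup_{f}\frac1n\sum_{i}\big(f(x_i')-f(x_i)\big)
=\E\sup_{f}\frac1n\sum_{i}\sigma_i\big(f(x_i')-f(x_i)\big)\le2\Rad_n .
\]
Apply McDiarmid's inequality to $Z$ with failure probability $\delta/2$. Then do the same for the class $-\cF$, which has the same Rademacher complexity.
\end{proof}

For a labeled sample $S$, let $S_{-i}$ be the multiset of its examples with the $i$-th one removed.

\begin{lemma}[Leave-One-Out Prediction]\label{lem:loo}
One can assign a function $g_T:\cX\to[-1,1]$ to each finite multiset $T$ of labeled examples so that, for every sample $S=((x_i,y_i))_{i=1}^n$ and every $f\in\cF$,
\[
\frac1n\sum_{i=1}^n|g_{S_{-i}}(x_i)-y_i|\le\frac1n\sum_{i=1}^n|f(x_i)-y_i|+\Rad_n .
\]
\end{lemma}

\begin{proof}
We first predict the labels in order, with all of $x_1,\dots,x_n$ known. For $0\le t\le n$ and signs $s_1,\dots,s_t$, let
\[
V(s_1,\dots,s_t)=\E_\sigma\sup_{f\in\cF}\Big(\sum_{i\le t}s_if(x_i)+\sum_{i>t}\sigma_if(x_i)\Big).
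\]
For $t=1,\dots,n$, define the prediction $p_t$ and then the sign $s_t$ by
\[
p_t=\frac{V(s_{<t},+1)-V(s_{<t},-1)}2,\qquad s_t=\sign(y_t-p_t),
\]
where $\sign(0)=1$. Then $|p_t|\le1$, and the only labels that $p_t$ uses are $y_1,\dots,y_{t-1}$. Since $V(s_{<t})$ is the average of the two values $V(s_{<t},\pm1)$, we have $s_tp_t=V(s_{\le t})-V(s_{<t})$. Summing over $t$ gives, for every $f\in\cF$,
\[
\sum_ts_tp_t=V(s_1,\dots,s_n)-V(\emptyset)\ge\sum_ts_tf(x_t)-n\Rad_n .
\]
Hence
\[
\sum_t|y_t-p_t|=\sum_ts_t(y_t-p_t)\le\sum_ts_t\big(y_t-f(x_t)\big)+n\Rad_n\le\sum_t|y_t-f(x_t)|+n\Rad_n .
\]
To define $g_T(x)$, arrange the examples of $T$ and the unlabeled point $x$ in a uniformly random order, run this procedure until it reaches $x$, and take the expected prediction there. Then $g_{S_{-i}}(x_i)$ is the prediction for the $i$-th example, averaged over the $n!$ orderings of $S$. The last display holds for each ordering, so the lemma follows from the convexity of the absolute value.
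\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}\label{sec:main}

\mainthm*

\begin{proof}
\emph{$(3)\Rightarrow(2)$.} Applying Lemma~\ref{lem:key} at each scale $\gamma'>\gamma$ shows that
\begin{equation}\label{eq:limit}
\limsup_{n\to\infty}\Rad_n\le\gamma/2 .
\end{equation}
Now (2) follows from Lemma~\ref{lem:uc}.

\medskip\noindent
\emph{$(3)\Rightarrow(1)$.} Given $S\sim q^n$, let $k=\lfloor\sqrt n\rfloor$. Split the first $k^2$ examples into blocks $T_1,\dots,T_k$ of size $k$, and output $\cA_S=\frac1k\sum_jg_{T_j}$. Taking expectations in Lemma~\ref{lem:loo}, for a sample of size $k+1$, gives $\E L_q(g_{T_j})\le L_q^\star+\Rad_{k+1}$. The losses $L_q(g_{T_j})$ are independent and lie in $[0,2]$. By convexity and McDiarmid's inequality, with probability at least $1-\delta$,
\[
L_q(\cA_S)\le\frac1k\sum_{j=1}^kL_q(g_{T_j})\le L_q^\star+\Rad_{k+1}+\sqrt{2\log(1/\delta)/k}.
\]
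Together with~\eqref{eq:limit}, this proves (1).

\medskip
For the two converses, suppose that $\fat_{\gamma'}(\cF)=\infty$ for some $\gamma'>\gamma$. Given a sample size $n$, take points $x_1,\dots,x_N$ that are $\gamma'$-shattered with thresholds $r_i$ and witnesses $f_b$. Here $N$ may be as large as we like, and necessarily $\gamma'\le2$ and $|r_i|\le1$.

\medskip\noindent
\emph{$(2)\Rightarrow(3)$.} Let $q$ be uniform on these points, and let $S$ be any sample of $n$ of them. Set $b_i=-1$ if $x_i$ occurs in $S$, and $b_i=1$ otherwise. The function $\Delta=f_b-f_{-b}$ lies in $[-2,-\gamma']$ on the sampled points and is at least $\gamma'$ on the others. Thus $\E_q\Delta-\E_S\Delta\ge2\gamma'-4n/N$, and so some $f\in\{f_b,f_{-b}\}$ has
\[
|\E_qf-\E_Sf|\ge\gamma'-2n/N .
\]
Since $N$ is arbitrary, no sample size achieves (2) with $\eps=(\gamma'-\gamma)/2$ and $\delta=1/2$.

\medskip\noindent
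\emph{$(1)\Rightarrow(3)$.} Let $\cA$ be a learner. Clipping its predictions to $[-1,1]$ cannot increase its loss, so assume that they lie there. Draw $b\in\{\pm1\}^N$ uniformly, let $q$ be uniform on the examples $(x_i,b_i)$, and draw $S\sim q^n$. As $|p-b_i|=1-b_ip$ for $p\in[-1,1]$, the excess loss $W=L_q(\cA_S)-L_q^\star$ satisfies
\[
W\ge\frac1N\sum_{i=1}^Nb_i\big(f_b(x_i)-\cA_S(x_i)\big)\ge\frac{\gamma'}2+\frac1N\sum_{i=1}^Nb_i\big(r_i-\cA_S(x_i)\big).
\]
Given $S$, the sign of an unsampled point is still uniform, so its term in the last sum has mean zero. There are at most $n$ other terms, each at least $-2$. Hence $\E W\ge\gamma'/2-2n/N$. On the other hand $W\le2$, so a $\frac\gamma2$-learner has $\E W\le\gamma/2+\eps+2\delta$ once $n\ge m(\eps,\delta)$. Choosing $\eps+2\delta<(\gamma'-\gamma)/2$, then $n$, and then a large $N$ gives a contradiction.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:rate}}\label{sec:rate}

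To get the stated rate for learning, we average the predictor of Lemma~\ref{lem:loo} over prefixes of the sample instead of disjoint blocks, as in~\cite{ACSZ23,DKY25}. We use the Azuma--Hoeffding inequality~\cite{Hoe63,Azu67} in the following form. Let $D_1,\dots,D_n\in[-2,2]$ be adapted to a filtration $\cG_0\subset\dots\subset\cG_n$, and let $M=\frac1n\sum_t(D_t-\E[D_t\mid\cG_{t-1}])$. Then for $a>0$, each of the events $M>a$ and $M<-a$ has probability at most $e^{-na^2/8}$.

\ratethm*

\begin{proof}
Recall that $R=1$. For $n\ge d$ put
\[
\eta=8\sqrt{\frac{d\log(en/d)}n}+6\sqrt{\frac{\log(2/\delta)}n}.
\]
We have $\eta\le\eps$ for all $n$ beyond some $m$ of the stated order. By Lemmas~\ref{lem:key} and~\ref{lem:uc}, the uniform deviation is at most $\gamma+\eta$ with probability at least $1-\delta$. It remains to give a learner with excess loss at most $\gamma/2+\eta$.

Given $S=(z_1,\dots,z_n)\sim q^n$ with $z_t=(x_t,y_t)$, let $h_t=g_{\{z_1,\dots,z_{t-1}\}}$ and output $\cA_S=\frac1n\sum_th_t$. Fix $f\in\cF$, and set
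\[
D_t=|h_t(x_t)-y_t|-|f(x_t)-y_t|\in[-2,2],\qquad a=\sqrt{8\log(2/\delta)/n}.
\]
First reveal the sample forwards. Since $\E[D_t\mid z_1,\dots,z_{t-1}]=L_q(h_t)-L_q(f)$, with probability at least $1-\delta/2$,
\[
L_q(\cA_S)-L_q(f)\le\frac1n\sum_t\big(L_q(h_t)-L_q(f)\big)\le\frac1n\sum_tD_t+a .
\]
Next reveal it backwards. Let $\cB_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and the sequence $z_{t+1},\dots,z_n$. Then $\cB_n\subset\dots\subset\cB_0$, and $D_t$ is $\cB_{t-1}$-measurable. Given $\cB_t$, the example $z_t$ is a uniformly random member of the multiset, so Lemma~\ref{lem:loo} says that $\E[D_t\mid\cB_t]\le\Rad_t$. Applying the Azuma--Hoeffding inequality to $D_n,\dots,D_1$, we get, with probability at least $1-\delta/2$,
\[
\frac1n\sum_tD_t\le\frac1n\sum_t\Rad_t+a\le\frac\gamma2+8\sqrt{\frac{d\log(en/d)}n}+a .
\]
The last step uses Lemma~\ref{lem:key}, the bound $\Phi_d(t)\le\Phi_d(n)\le(en/d)^d$, and $\sum_{t\le n}t^{-1/2}\le2\sqrt n$. Finally, $2a<6\sqrt{\log(2/\delta)/n}$. So if $f$ is chosen with $L_q(f)$ close enough to $L_q^\star$, the two displays give $L_q(\cA_S)\le L_q^\star+\gamma/2+\eta$ with probability at least $1-\delta$.
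\end{proof}

\end{document}
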